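\documentclass[letterpaper, journal]{IEEEtran}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\hat{\mathcal{X}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hX}{\hat{\boldsymbol{X}}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\bits}{\{0,1\}^{*}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\RC}{R^{\mathrm{C}}}
\newcommand{\RG}{R^{\mathrm{G}}}

\title{A Short Proof of the Coding Theorems for Finite-Alphabet Memoryless
Composite Sources Under Subsource-Dependent Fidelity Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite source draws each symbol from one of several subsources, and a
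subsource-dependent fidelity criterion constrains the distortion of the symbols
drawn from a specified group of them. For memoryless composite sources with
finite alphabets and finitely many such criteria, Liu, Poor, Song, and Zhang
determined the optimal rates of general codes, classify-then-compress (CTC)
codes, and label-based codes. We give one short, self-contained proof of their
three coding theorems at full strength. The codebooks minimize an expected cost
plus a fixed price per codeword. No additional codeword is then worth its price,
and averaging this inequality gives achievability. The proof uses neither random
codebooks nor an earlier lossy coding theorem. It relies only on the weak law of
large numbers, Kraft's inequality, and elementary properties of entropy.
\end{abstract}

\section{Introduction}
\label{s:introduction}

\IEEEPARstart{A}{composite} source \cite[Section~6.1]{berger1971} models data of
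several kinds, such as the foreground and background pixels of an image. Each
symbol $X_i$ comes with a state $S_i$ that names the subsource responsible for
it. The encoder sees the symbols but not the states. Liu, Poor, Song, and Zhang
\cite{liu2024} formulated a rate-distortion (RD) problem in which different
groups of subsources have different distortion constraints. For memoryless
sources with finite alphabets, they found the optimal rate of general codes.
They also found the optimal rates when the symbols are classified and the classes
are compressed separately, with the class labels either transmitted
(classify-then-compress, or CTC, codes) or given to the decoder (label-based
codes).

The proof in \cite{liu2024} imports a block coding theorem
\cite[Proposition~1]{martinian2008} and applies it to modified distortion
measures. Seven lemmas, a theorem on allocating distortion among the classes, and
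an auxiliary RD problem with an enlarged reproduction alphabet then lead to the
three results.

In this paper, we prove the same three theorems from first principles, including
the part that is imported in \cite{liu2024}. The savings come from three choices.
\begin{enumerate}
\item We take a codebook that minimizes expected cost plus a price per codeword.
Comparing it with the empty codebook bounds its size. Comparing it with codebooks
that have one more word bounds its cost. These two comparisons replace the
random coding argument.
\item The cost is the distance of the empirical distribution of states, symbols,
and reproductions from a target distribution. This one number controls every
criterion at every tolerance. We therefore need no allocation theorem and no
diagonal argument over tolerances.
\item We treat an arbitrary classifier from the start. One construction and one
entropy inequality give all three theorems, general codes being the case of a
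single class.
\end{enumerate}

Related works and notation complete this section.
Section~\ref{s:definitions} defines the problem, and Section~\ref{s:results}
states the theorems. Section~\ref{s:sketches} presents the three lemmas behind
them, and Section~\ref{s:conclusion} concludes. The appendices contain the
complete proofs.

\subsection{Related Works}

The direct part of Shannon's RD theorem \cite{shannon1959} is usually proved with
a random codebook. The codebook may be analyzed through typicality
\cite{cover2006, elgamal2011}, soft covering \cite{song2016}, or a Poisson
process \cite{li2018}. The result closest to our Lemma~\ref{lem:codebook} is
Kostina and Verd\'u's version of Shannon's bound for noisy sources
\cite[Corollary~2]{kostina2016}. It concerns the excess-distortion probability
and, in our notation, has the smaller term $e^{-M/\gamma}$ in place of
$\gamma/M$. Its proof draws a random codebook, writes the resulting error as an
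integral over thresholds, and invokes a nonasymptotic covering lemma. The weaker
term suffices here, and it can be obtained without any of these steps.

Extremal choices of codes are also classical. Feinstein's maximal codes
\cite{feinstein1954} are used for lossy source coding in \cite{csiszar2011}, and
greedy coverings are analyzed in \cite{lovasz1975}. The gain from adding one point
to a quantizer is the subject of the micro-macro inequalities of Graf, Luschgy,
and Pag\`es \cite{graf2012}, and Luschgy and Pag\`es \cite{luschgy2015} average
this gain over an auxiliary distribution. Our penalized objective is that of the
facility location problem, where adding a facility is a standard local move
\cite{arya2004}. We use the same comparison, averaged over the output of a test
channel.

The other ingredients are known as well. Averaging a cost over an unobserved
variable is the basic device of indirect RD theory
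\cite{dobrushin1962, witsenhausen1980}. Controlling distortions through the
empirical distribution is the viewpoint of empirical coordination, developed by
Cuff, Permuter, and Cover \cite{cuff2010}. Using one code for each value of the
side information belongs to conditional RD theory \cite{gray1972} and is also the
plan of \cite{liu2024}. Our converse is the usual single-letterization
\cite[Chapter~10]{cover2006}, conditioned on the labels. The contribution of this
paper is the short route that these ideas together provide to the theorems of
\cite{liu2024}.

\subsection{Notation}

Boldface letters denote sequences, as in $\bs{x}=(x_1,\dots,x_n)$, and the
dependence on the length $|\bs{x}|=n$ is usually suppressed. The subsequence
indexed by $J$, in increasing order, is $x_J$. The set of finite sequences over
$\cX$, the empty one included, is $\cX^{*}$. Markov chains are written
$S\mk X\mk Y$. Logarithms have base 2, and $\inf\emptyset=\infty$.

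For sequences of length $n\ge1$, $T(\bs{s},\bs{x},\hx)$ is the empirical
distribution of the $n$ triples $(s_i,x_i,\hat{x}_i)$. The norm $\|\cdot\|$ is
half the $\ell_1$ norm, so the distance between two distributions is at most 1.

\section{Definitions}
\label{s:definitions}

The model and the definitions in this section are those of \cite{liu2024}.

\subsection{Subsource-Dependent Fidelity Criteria}

Throughout, the state set $\cS$, the source alphabet $\cX$, the reproduction
alphabet $\cY$, and the label set $\cU$ are finite and non-empty. The pairs
$(S_i,X_i)$, $i\ge1$, are independent and identically distributed (i.i.d.) copies
of a pair $(S,X)$ with values in $\cS\times\cX$. A classifier $c:\cX\to\cU$ is
fixed. We put $U=c(X)$, $U_i=c(X_i)$, and $p(u)=\Pr[U=u]$.

For each $\lambda$ in a finite set $\Lambda$, fix a set
$\cS_\lambda\subseteq\cS$, a distortion measure
$d_\lambda:\cX\times\cY\to[0,\infty)$, and a level $D(\lambda)\in[0,\infty)$. For
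$\epsilon\ge0$, let
\begin{equation}
\ell_{\lambda,\epsilon}(s,x,\hat{x})
=1\{s\in\cS_\lambda\}\bigl(d_\lambda(x,\hat{x})-D(\lambda)-\epsilon\bigr).
\end{equation}
Suppose that, for each $n$, the block $\bs{X}=(X_1,\dots,X_n)$ has a reproduction
$\hX\in\cY^n$ that is a function of $\bs{X}$. The fidelity criterion
$(d_\lambda,\cS_\lambda,D(\lambda)+\epsilon)$ is the requirement
\begin{equation}
\frac1n\sum_{i=1}^n\ell_{\lambda,\epsilon}(S_i,X_i,\hat{X}_i)\le0.
\label{e:criterion}
\end{equation}
We call the reproductions \emph{$D$-faithful} if, for every $\lambda\in\Lambda$
and $\epsilon>0$, the probability of \eqref{e:criterion} tends to 1 as
$n\to\infty$.

\subsection{Variable-Length Codes and CTC Coding}

Let $g:\cX^{*}\times\cU\to\cY^{*}$. We say that $\hx$ is obtained from
$(\bs{x},\bs{u})$ \emph{classwise by $g$} if
\begin{equation}
\hat{x}_{J(u)}=g(x_{J(u)},u)\quad\text{for all }u\in\cU,
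\label{e:classwise}
\end{equation}
where $J(u)=\{i\mid u_i=u\}$.

\begin{definition}
A variable-length code consists of maps $f:\cX^{*}\to\bits$ and
$\varphi:\bits\to\cY^{*}$ such that $\varphi\circ f$ preserves length. Its
message is $B=f(\bs{X})$, and its reproduction is $\hX=\varphi(B)$.
\end{definition}

\begin{definition}
A CTC code is a variable-length code for which there are maps
$\psi:\bits\to\cU^{*}$ and $g$ with the following property. For every
$\bs{x}\in\cX^{*}$, with labels $u_i=c(x_i)$, we have $\psi(f(\bs{x}))=\bs{u}$,
and $\varphi(f(\bs{x}))$ is obtained from $(\bs{x},\bs{u})$ classwise by $g$.
\end{definition}

\begin{definition}
A label-based code consists of maps $f:(\cX\times\cU)^{*}\to\bits$ and
$\varphi:\bits\times\cU^{*}\to\cY^{*}$ such that
$\varphi(f(\bs{x},\bs{u}),\bs{u})$ always has length $|\bs{x}|$. Its message is
$B=f(\bs{X},\bs{U})$, and its reproduction is $\hX=\varphi(B,\bs{U})$.
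\end{definition}

\subsection{RD Functions}

Let $\Xi(D)$ be the set of $\cY$-valued random variables $Y$ with $S\mk X\mk Y$
and $E[\ell_{\lambda,0}(S,X,Y)]\le0$ for all $\lambda\in\Lambda$. The latter
condition says that $E[d_\lambda(X,Y)\mid S\in\cS_\lambda]\le D(\lambda)$
whenever $\Pr[S\in\cS_\lambda]>0$. The three RD functions are
\begin{align}
R^{*}(D)&=\inf_{Y\in\Xi(D)}I(X;Y),\\
\RC(D)&=\inf_{Y\in\Xi(D)}I(X;Y,U),\\
\RG(D)&=\inf_{Y\in\Xi(D)}I(X;Y|U).
\end{align}
Since $U$ is a function of $X$, the chain rule gives
\begin{equation}
\RC(D)=H(U)+\RG(D).
\label{e:chain}
\end{equation}
The three functions coincide when $|\cU|=1$.

\section{Main Results}
\label{s:results}

Let $R\in[0,\infty)$. A code \emph{achieves} $(R,D)$ if $\Pr[|B|\le nR]\to1$ as
$n\to\infty$ and its reproductions are $D$-faithful. The following statements are
Theorems~1--3 of \cite{liu2024}. As in that paper, the source is memoryless and
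the alphabets and $\Lambda$ are finite. States, symbols, and classes of
probability zero are allowed, and the levels $D(\lambda)$ need not be strictly
feasible.

\begin{theorem}
\label{thm:general}
For $R>R^{*}(D)$, some variable-length code achieves $(R,D)$ and satisfies
\begin{equation}
\limsup_{n\to\infty}\frac1n\max_{\bs{x}\in\cX^n}|f(\bs{x})|<R.
\label{e:worst}
\end{equation}
Conversely, if a variable-length code achieves $(R,D)$, then $R\ge R^{*}(D)$.
\end{theorem}

\begin{theorem}
\label{thm:ctc}
For $R>\RC(D)$, some CTC code achieves $(R,D)$. Conversely, suppose that a
variable-length code achieves $(R,D)$ and that some map $\psi$ satisfies
$\psi(f(\bs{X}))=\bs{U}$ almost surely for every $n$. Then $R\ge\RC(D)$.
\end{theorem}

\begin{theorem}
\label{thm:label}
For $R>\RG(D)$, there are a label-based code achieving $(R,D)$ and a map $g$ such
that, for every $(\bs{x},\bs{u})\in(\cX\times\cU)^{*}$, the sequence
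$\varphi(f(\bs{x},\bs{u}),\bs{u})$ is obtained from $(\bs{x},\bs{u})$ classwise
by $g$. Conversely, if a label-based code achieves $(R,D)$, then $R\ge\RG(D)$.
\end{theorem}

\section{Proof Sketches of Coding Theorems}
\label{s:sketches}

\subsection{Direct Parts}

All codebooks come from the following lemma. It replaces a random reproduction
$Z$ of an observation $V$ by a function of $V$ that takes few values. The cost
may depend on an unobserved variable $A$.

\begin{lemma}
\label{lem:codebook}
Let $A\mk V\mk Z$ take values in finite sets $\mathcal{A}$, $\mathcal{V}$, and
$\cZ$. Let $\rho:\mathcal{A}\times\mathcal{V}\times\cZ\to[0,1]$, and let $M\ge1$
and $\gamma>0$ be real numbers. Then some map $q:\mathcal{V}\to\cZ$ with at most
$M$ values satisfies
\begin{align}
&E[\rho(A,V,q(V))]\le E[\rho(A,V,Z)]\notag\\
&\qquad+\Pr\left[\frac{P_{VZ}(V,Z)}{P_V(V)P_Z(Z)}>\gamma\right]+\frac{\gamma}{M}.
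\label{e:oneshot}
\end{align}
\end{lemma}

We apply the lemma to each class $u$ and each length. The cost is the distance of
the empirical distribution from the distribution of $(S,X,Y)$ given $U=u$. The
empirical distribution of a whole block is a mixture of those of its classes, so
it approaches the distribution of $(S,X,Y)$. This gives the next lemma.

\begin{lemma}
\label{lem:classes}
Let $Y\in\Xi(D)$ and $\eta>0$. There are maps $r:\cU\to[0,\infty)$ and
$g:\cX^{*}\times\cU\to\cY^{*}$ such that
\begin{enumerate}
\item $E[r(U)]=I(X;Y|U)+2\eta$;
\item For all $u\in\cU$ and $m\ge0$, $g(\cdot,u)$ maps $\cX^m$ onto a subset of
$\cY^m$ of size at most $2^{mr(u)}$; and
\item The reproductions obtained from $(\bs{X},\bs{U})$ classwise by $g$ are
$D$-faithful.
\end{enumerate}
\end{lemma}

A label-based encoder now sends the index of the reproduction among those that
are possible for the given labels. A CTC encoder first sends a Shannon codeword
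for the labels. With one class, this CTC code is the code required by
Theorem~\ref{thm:general}.

\subsection{Converse Parts}

The message of a code achieving $(R,D)$ has entropy at most $nR+o(n)$. Each
converse follows by comparing this with the following bound.

\begin{lemma}
\label{lem:converse}
All $D$-faithful reproductions satisfy
\begin{equation}
\limsup_{n\to\infty}\frac1nH(\hX|\bs{U})\ge\RG(D).
\end{equation}
\end{lemma}

Appendix~\ref{s:lemmaproofs} proves the lemmas, and
Appendix~\ref{s:theoremproofs} deduces the theorems.

\section{Conclusion}
\label{s:conclusion}

We have proved the three coding theorems of \cite{liu2024} for finite-alphabet
memoryless composite sources from one extremal choice of codebook and one entropy
inequality. The argument does not use the convexity of the RD functions or their
decomposition over classes. The codebooks are defined by a finite minimization,
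and we make no claim that they can be found efficiently.

\appendices

\section{Proofs of Lemmas}
\label{s:lemmaproofs}

\subsection{Lemma~\ref{lem:codebook}}

Let $\bar\rho(v,z)=E[\rho(A,v,z)\mid V=v]$, taken to be 0 if $P_V(v)=0$. The two
expectations in \eqref{e:oneshot} equal $E[\bar\rho(V,q(V))]$ and, by the Markov
property, $E[\bar\rho(V,Z)]$. For $C\subseteq\cZ$, put
$h_C(v)=\min_{z\in C}\bar\rho(v,z)$, with $h_\emptyset=1$. Choose $C$ to minimize
\begin{equation}
E[h_C(V)]+\frac{|C|}{M}.
\end{equation}

Comparison with $\emptyset$ gives $|C|\le M$. Let $q(v)$ minimize
$\bar\rho(v,\cdot)$ over $C$, or let $q$ be any constant map if $C$ is empty. In
either case $q$ has at most $M$ values, and $\bar\rho(v,q(v))\le h_C(v)$.

Comparison with $C\cup\{z\}$ shows that the gain
\begin{equation}
\Delta(v,z)=h_C(v)-h_{C\cup\{z\}}(v)\in[0,1]
\end{equation}
satisfies $E[\Delta(V,z)]\le1/M$ for every $z\in\cZ$. Averaging over $z$, we get
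\begin{equation}
\sum_{v,z}P_V(v)P_Z(z)\Delta(v,z)\le\frac1M.
\label{e:gain}
\end{equation}
Since $h_{C\cup\{z\}}(v)\le\bar\rho(v,z)$, we also have
\begin{equation}
E[h_C(V)-\bar\rho(V,Z)]\le\sum_{v,z}P_{VZ}(v,z)\Delta(v,z).
\end{equation}
By \eqref{e:gain}, the pairs with $P_{VZ}(v,z)\le\gamma P_V(v)P_Z(z)$ contribute
at most $\gamma/M$ to the last sum. The other pairs contribute at most their
total probability. This proves \eqref{e:oneshot}.
\hfill\IEEEQED

\subsection{Lemma~\ref{lem:classes}}

Let $P$ be the distribution of $(S,X,Y)$, and let $P_u$ be its conditional
distribution given $U=u$. If $p(u)=0$, take $P_u=P$. The chain $S\mk X\mk Y$
holds under $P_u$, because conditioning on $c(X)$ leaves the distribution of
$(S,Y)$ given $X$ unchanged. Let $I_u$ be the mutual information of $X$ and $Y$
under $P_u$. Then $r(u)=I_u+2\eta$ has the first property.

For $m\ge1$, apply Lemma~\ref{lem:codebook} with $A$, $V$, and $Z$ the three
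coordinate sequences of $m$ i.i.d. $P_u$-distributed triples, and with
\begin{gather}
\rho(\bs{s},\bs{x},\hx)=\|T(\bs{s},\bs{x},\hx)-P_u\|,\\
\gamma=2^{m(I_u+\eta)},\qquad M=2^{mr(u)}.
\end{gather}
Define $g(\cdot,u)$ on $\cX^m$ to be the resulting map $q$, and let
$a_u(m)\in[0,1]$ be the left-hand side of \eqref{e:oneshot}. Let $g(\cdot,u)$ fix
the empty sequence, and put $a_u(0)=0$. The second property holds by
construction.

As $m\to\infty$, the first two terms on the right of \eqref{e:oneshot} tend to 0
by the weak law of large numbers. For the first, the law is applied to the
empirical frequencies. For the second, it is applied to the logarithm of the
ratio, a sum of $m$ i.i.d. terms with mean $I_u$. The third term is $2^{-m\eta}$.
Hence $a_u(m)\to0$.

Now let $\hX$ be obtained from $(\bs{X},\bs{U})$ classwise by $g$, and write
$T_n=T(\bs{S},\bs{X},\hX)$. Let $N_u=|J(u)|$, and let $T_{n,u}$ be the empirical
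distribution of the triples indexed by $J(u)$, chosen arbitrarily if $N_u=0$.
Then
\begin{equation}
T_n=\sum_u\frac{N_u}{n}T_{n,u},\qquad P=\sum_u p(u)P_u.
\end{equation}
Given $\bs{U}$, the pairs $(S_i,X_i)$ with $i\in J(u)$ are i.i.d. according to
the $(S,X)$-marginal of $P_u$. The conditional mean of $N_u\|T_{n,u}-P_u\|$ is
therefore $N_ua_u(N_u)$, and the triangle inequality gives
\begin{equation}
E\|T_n-P\|\le\sum_uE\left[\frac{N_u}{n}a_u(N_u)
+\Bigl|\frac{N_u}{n}-p(u)\Bigr|\right].
\end{equation}
For every $k\ge1$, the first term in the brackets is at most
$k/n+\sup_{m>k}a_u(m)$, so its mean tends to 0. The mean of the second tends to 0
by the weak law. Thus $T_n\to P$ in probability.

It follows that the left-hand side of \eqref{e:criterion} converges in
probability to
\begin{equation}
E[\ell_{\lambda,\epsilon}(S,X,Y)]\le-\epsilon\Pr[S\in\cS_\lambda].
\end{equation}
For $\epsilon>0$, this limit is negative unless $\Pr[S\in\cS_\lambda]=0$. In that
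case every term in \eqref{e:criterion} is zero almost surely. This proves the
third property.
\hfill\IEEEQED

\subsection{Lemma~\ref{lem:converse}}

Let $K$ be uniform on $\{1,\dots,n\}$ and independent of the source. Since $\hX$
is a function of $\bs{X}$ and conditioning does not increase entropy,
\begin{align}
H(\hX|\bs{U})&=H(\bs{X}|\bs{U})-H(\bs{X}|\hX,\bs{U})\notag\\
&\ge nH(X|U)-\sum_{i=1}^nH(X_i|\hat{X}_i,U_i)\notag\\
&\ge nH(X_K|U_K)-nH(X_K|\hat{X}_K,U_K)\notag\\
&=nI(X_K;\hat{X}_K|U_K).
\label{e:singleletter}
\end{align}
Given $X_i$, the state $S_i$ is independent of $\bs{X}$ and hence of $\hat{X}_i$.
So $(S_K,X_K,\hat{X}_K)$ has a distribution of the form
$P_{SX}(s,x)W_n(\hat{x}|x)$, where $W_n$ is a stochastic matrix. Take a
subsequence along which $W_n$ converges to some $W$, and let $(S,X,Y)$ have the
distribution $P_{SX}W$. Then $S\mk X\mk Y$.

For $\epsilon>0$, the left-hand side of \eqref{e:criterion} is bounded uniformly
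in $n$ and is non-positive with probability tending to 1. Its mean is
$E[\ell_{\lambda,\epsilon}(S_K,X_K,\hat{X}_K)]$, so in the limit
$E[\ell_{\lambda,\epsilon}(S,X,Y)]\le0$. Letting $\epsilon\to0$ shows that
$Y\in\Xi(D)$. By the continuity of entropy on finite alphabets,
$I(X_K;\hat{X}_K|U_K)$ converges along the subsequence to $I(X;Y|U)\ge\RG(D)$.
The lemma now follows from \eqref{e:singleletter}.
\hfill\IEEEQED

\section{Proof of Theorems~\ref{thm:general}--\ref{thm:label}}
\label{s:theoremproofs}

\subsection{Direct Parts}

Decoders are defined arbitrarily on inputs that the encoder never produces.

\emph{Theorem~\ref{thm:label}:} Let $R>\RG(D)$. Choose $Y\in\Xi(D)$ and $\eta>0$
with $I(X;Y|U)+2\eta<R$, and take $r$ and $g$ from Lemma~\ref{lem:classes}. For
fixed $\bs{u}\in\cU^n$, as $\bs{x}$ ranges over $\cX^n$, the sequence $\hx$
defined by \eqref{e:classwise} takes at most
$\prod_u2^{|J(u)|r(u)}=2^{\sum_ir(u_i)}$ values. Assign to these values distinct
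bit strings of length $\lceil\sum_ir(u_i)\rceil$. Let $f_0(\bs{x},\bs{u})$ be the
string assigned to $\hx$, and let $\varphi_0(\cdot,\bs{u})$ invert the
assignment.

The reproductions of the label-based code $(f_0,\varphi_0)$ are obtained
classwise by $g$ and are $D$-faithful. Since $E[r(U)]<R$, the weak law gives
$\Pr[|f_0(\bs{X},\bs{U})|\le nR]\to1$.

\emph{Theorem~\ref{thm:ctc}:} Let $R>\RC(D)$. By \eqref{e:chain}, we can
construct $(f_0,\varphi_0)$ as above with $E[r(U)]<R-H(U)$. The weights
\begin{equation}
w(\bs{u})=\frac{p(u_1)\cdots p(u_n)+|\cU|^{-n}}{2(n+1)(n+2)},
\qquad n=|\bs{u}|,
\end{equation}
are positive and sum to 1 over $\cU^{*}$. By Kraft's inequality for countable
sets \cite[Theorem~5.2.2]{cover2006}, any such weights admit a prefix-free code
$\beta:\cU^{*}\to\bits$ with $|\beta(\bs{u})|=\lceil-\log w(\bs{u})\rceil$.

For $\bs{x}\in\cX^n$ with labels $u_i=c(x_i)$, let $f(\bs{x})$ be $\beta(\bs{u})$
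followed by $f_0(\bs{x},\bs{u})$. The decoder reads $\bs{u}$ from the prefix and
then applies $\varphi_0$. This is a CTC code with the same reproductions as
$(f_0,\varphi_0)$, and
\begin{equation}
|f(\bs{x})|\le\sum_{i=1}^n\bigl(r(u_i)-\log p(u_i)\bigr)+2\log(n+2)+3,
\label{e:length}
\end{equation}
where $-\log0=\infty$. For the source, the summands are i.i.d. with mean
$E[r(U)]+H(U)<R$. The weak law gives $\Pr[|f(\bs{X})|\le nR]\to1$.

\emph{Theorem~\ref{thm:general}:} The statement does not involve the classifier,
so we may take $|\cU|=1$. Then $\RC=R^{*}$, and the preceding code achieves
$(R,D)$. Every summand in \eqref{e:length} is now the same constant, smaller than
$R$, which proves \eqref{e:worst}.

\subsection{Converse Parts}

Suppose that a code of any of the three kinds achieves $(R,D)$. Its message $B$
is a function of $\bs{X}$ and so takes at most $|\cX|^n$ values. Fewer than
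$2^{nR+1}$ bit strings have length at most $nR$. Conditioning on whether
$|B|\le nR$, we obtain
\begin{align}
H(B)&\le1+(nR+1)+\Pr[|B|>nR]\,n\log|\cX|\notag\\
&=nR+o(n).
\end{align}

In Theorem~\ref{thm:label}, the pair $(B,\bs{U})$ determines $\hX$. Hence
$H(B)\ge H(\hX|\bs{U})$, and Lemma~\ref{lem:converse} gives $R\ge\RG(D)$.

In Theorem~\ref{thm:ctc}, $B$ determines $(\bs{U},\hX)$ almost surely. Hence
$H(B)\ge nH(U)+H(\hX|\bs{U})$, and Lemma~\ref{lem:converse} and \eqref{e:chain}
give $R\ge\RC(D)$.

In Theorem~\ref{thm:general}, $B$ determines $\hX$. Hence $H(B)\ge H(\hX)$, and
Lemma~\ref{lem:converse} with $|\cU|=1$ gives $R\ge R^{*}(D)$.
\hfill\IEEEQED

\end{document}
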